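\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,linesnumbered]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\nad}{z^{\rm nad}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title{The Cost of Nadir Normalization in Lipschitz Branch and Bound\\ with General Ordering Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

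\begin{abstract}
An ordering cone larger than the nonnegative orthant is meant to make multiobjective branch and bound cheaper. Such a cone depends on the units of the objectives, so Wu and Yang apply it after normalizing by the ideal and nadir points. We show that the normalized problem can be harder than approximating the whole Pareto optimal set. We consider box-constrained problems with $n$ variables and $2\le m\le n+1$ objectives, and algorithms that must guarantee accuracy $\varepsilon$ knowing only a strict upper bound on the Lipschitz constants. For every pointed closed convex cone that properly contains the orthant, we construct an open set of smooth problems on which every such algorithm, even a randomized one, needs at least of the order of $\varepsilon^{-n-(m-2)/2}$ evaluations. For $m\ge3$ this exceeds the size of a full grid of mesh $\varepsilon$, and the bound persists if the exact range of every objective on every subbox is available. The exponent is sharp: we give a branch and bound algorithm that attains it for almost every normalizable problem with objectives from any finite-dimensional space of smooth functions containing the linear ones. For the same problems, $O(\varepsilon^{-(n+m-1)/2})$ evaluations suffice if the cone is the orthant or the units are prescribed.
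\end{abstract}

\section{Introduction}

A multiobjective optimization problem (MOP) usually has infinitely many Pareto optimal solutions, and a decision maker is interested in only a few of them. Branch and bound algorithms \cite{EKMS,FT,NE} approximate the Pareto optimal solutions of a nonconvex MOP with a guarantee, but they may have to keep a very large number of subboxes. It is therefore natural to use preferences to discard subboxes early, for instance through reference points \cite{WYref} or bounds on trade-offs \cite{ES}.

Wu and Yang \cite{WY} express preferences by an ordering cone $\cC\supseteq\R^m_+$, either polyhedral or of ice cream type. Their cone dominance-based branch and bound algorithm (CBB) never loses an efficient solution. With midpoints as upper bounds, it returns $\varepsilon e$-efficient solutions once the diameter of the subboxes is of order $\varepsilon$ \cite[Theorems 8 and 9]{WY}. These theorems treat the objectives as given. Unlike Pareto dominance, however, cone dominance changes when one objective is rescaled. CBB therefore divides each objective by its range over the Pareto front, that is, by the difference between its nadir and ideal values, and it estimates these values during the run \cite[Section 3.3]{WY}. This raises the question whether the two guarantees can be extended to the normalized problem, and at what cost.

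The nadir point is known to be awkward. Ehrgott and Tenfelde-Podehl \cite{ET} obtain it from the Pareto optimal sets of the subproblems with $m-1$ objectives, and Zheng and Wang \cite{ZW} estimate it by bilevel optimization. Ikeda et al.\ \cite{IKK} observed that points far from the Pareto front can be very hard to dominate. Mogami and Tanabe \cite{MT} study how normalization affects the regions of interest of evolutionary algorithms. As for the number of evaluations, the worst case of a Lipschitz MOP with given units is a covering problem \cite{Z} and has order $\varepsilon^{-n}$. For one objective, the cost of certifying an individual problem was analyzed by Hansen et al.\ \cite{HJL} and Bachoc et al.\ \cite{BCG}. It has order $\varepsilon^{-n/2}$ at a nondegenerate interior minimum, which is the cluster effect of \cite{DK}. We are not aware of earlier bounds of this kind for the nadir point or for normalized cone dominance.

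In this paper we determine the optimal exponent for generic smooth problems on a box. Let $2\le m\le n+1$ and
\begin{equation}\label{eq:p}
p:=n+\frac{m-2}{2}.
\end{equation}
The algorithms considered know a Lipschitz bound $L$ and must be reliable on all smooth problems that obey it. For every pointed closed convex cone $\cC\supsetneq\R^m_+$, we construct an open set of smooth problems on which they need at least $c\,\varepsilon^{-p}$ evaluations, provided that $L$ exceeds the true Lipschitz constants (Theorem~\ref{th:lower}). On these problems an algorithm of the type of CBB has to produce subboxes of diameter $O(\varepsilon^2)$, however it estimates the nadir point (Corollary~\ref{co:mesh}). Conversely, let the objectives come from a finite-dimensional space of smooth functions containing the linear ones, such as the polynomials of degree at most $d\ge1$. Then $O(\varepsilon^{-p})$ evaluations suffice for almost every problem whose normalization is defined, and $O(\varepsilon^{-(n+m-1)/2})$ suffice if $\cC=\R^m_+$ (Theorem~\ref{th:upper}). Thus every enlargement of the orthant raises the generic worst-case exponent by at least $(n-1)/2$. With five variables and three objectives, for example, the whole Pareto optimal set costs $O(\varepsilon^{-3.5})$ evaluations and a full grid costs $\varepsilon^{-5}$, while the preferred part can cost $\varepsilon^{-5.5}$.

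Section 2 fixes the problem and the model of computation. Section 3 proves the lower bound, and Section 4 presents and analyzes the matching algorithm. Section 5 discusses the scope of the results.

\section{Preliminaries}

Throughout, $\Omega=[0,1]^n$, $2\le m\le n+1$, and $\cC$ is a pointed closed convex cone with $\R^m_+\subseteq\cC\subseteq\R^m$. Its dual cone $\cC^*$ lies in $\R^m_+$ and has nonempty interior. We write $y\leqq_\cC y'$ if $y'-y\in\cC$. The relations $\leqq$ and $<$ between vectors hold in every component. The all-ones vector is $e$, the unit vectors of $\R^m$ are $e^1,\dots,e^m$, and $\|\cdot\|$ is the Euclidean norm. A function on $\Omega$ is \emph{smooth} if it extends to a $C^\infty$ function on $\R^n$.

Let $F=(f_1,\dots,f_m)^T:\Omega\to\R^m$ be continuous. A point $x$ is \emph{efficient} with respect to $\cC$ if $F(y)\leqq_\cC F(x)$ implies $F(y)=F(x)$. For $\cC=\R^m_+$ it is called \emph{Pareto optimal}. It is \emph{weakly Pareto optimal} if no $y$ has $F(y)<F(x)$. By compactness, for every $x$ there is an efficient $y$ with $F(y)\leqq_\cC F(x)$; we use this fact freely. The ideal point, the nadir point and the ranges are given by
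\[
z_i^*(F)=\min_\Omega f_i,\qquad \nad_i(F)=\sup\{f_i(x):x\text{ Pareto optimal}\},\qquad d_i(F)=\nad_i(F)-z^*_i(F).
\]
We call $F$ \emph{normalizable} if all $d_i(F)$ are positive, and then put $D_F=\diag(d_1(F),\dots,d_m(F))$. The normalized problem of \cite{WY} is
\begin{equation}\label{NP}
\cC\text{-}\min_{x\in\Omega}\ \bar F(x)=D_F^{-1}\bigl(F(x)-z^*(F)\bigr).
\end{equation}

\begin{definition}\label{de:sol}
A set $S\subseteq\Omega$ is an \emph{$\varepsilon$-solution set} for $F$ if
\begin{itemize}
\item[(S1)] every $\hat x\in S$ is $\varepsilon e$-efficient, that is, no $y\in\Omega$ has $\bar F(y)\leqq_\cC\bar F(\hat x)-\varepsilon e$;
\item[(S2)] for every $x\in\Omega$ there is $\hat x\in S$ with $\bar F(\hat x)\leqq_\cC\bar F(x)+\varepsilon e$.
\end{itemize}
\end{definition}

Condition (S1) is the guarantee of \cite[Theorem 9]{WY}, applied to \eqref{NP}. Condition (S2) is weaker than the guarantee of \cite[Theorem 8]{WY}, since it holds whenever $S$ contains all efficient solutions. Both can be expressed through the scalarizing functional of \cite{GW},
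\[
\gamma(y):=\max\{t:y-te\in\cC\}=\min\{\lambda^Ty:\lambda\in\cC^*,\ \lambda^Te=1\}.
\]
It is concave, positively homogeneous, nondecreasing in each coordinate and $1$-Lipschitz for the maximum norm. Moreover $\gamma(y+te)=\gamma(y)+t$, and $\gamma(y)\ge0$ exactly when $y\in\cC$. As $\cC$ is pointed, $\gamma(-e^i)<0$ for all $i$. Put
\[
\Gamma_F(x):=\max_{y\in\Omega}\gamma\bigl(D_F^{-1}(F(x)-F(y))\bigr).
\]
Then $x$ is $\varepsilon e$-efficient if and only if $\Gamma_F(x)<\varepsilon$. Efficient solutions of \eqref{NP} are Pareto optimal for $F$ and have $\Gamma_F=0$.

We now describe the algorithms. A \emph{point query} returns the value and all derivatives of $F$ at a point of $\Omega$. A \emph{range query} returns $\min_Bf_i$ and $\max_Bf_i$, $i=1,\dots,m$, for a closed axis-parallel box $B\subseteq\Omega$. It thus supplies the best possible lower bound $l(B)$ with $l(B)\leqq F(x)$ on $B$. We write $\Lip(F)$ for the largest of the Lipschitz constants of $f_1,\dots,f_m$.

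\begin{definition}\label{de:rel}
Let $L,\varepsilon>0$. An adaptive and possibly randomized algorithm that accesses $F$ only through queries is \emph{reliable} if, for every smooth normalizable $F$ with $\Lip(F)\le L$, the probability that it stops with a set that is not an $\varepsilon$-solution set is at most $1/4$. Its \emph{cost} on $F$ is the expected number of queries, where a run that does not stop counts as infinite.
\end{definition}

Besides the theorems of Lebesgue on density points and on the differentiability of monotone functions, we use two classical results. By Alexandrov's theorem \cite{EG}, a convex function $\R^n\to\R$ has a second-order Taylor expansion at almost every point. By the transversality theorem \cite{GP}, if $J:\R^{l}\to\R^N$ is smooth and $M$ is a submanifold of $\R^N$, then $J+a$ is transversal to $M$ for almost every $a\in\R^N$.

The letter $K$ denotes positive constants that may change from line to line. They may depend on $F$, $L$ and $\cC$, but not on accuracies or on the sizes of subboxes.

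\section{Lower bound for general ordering cones}

In this section $\cC\ne\R^m_+$. The proof combines two effects. First, at distance $\eta$ beyond the edge of the Pareto optimal set, a point is dominated only by a margin of order $\eta^2$. A dent of depth and width of order $\eta^2$ therefore moves the nadir point by $\eta$. Second, in a nonconvex problem such a change of units can decide whether one part of the front dominates another. Hiding a dent between the queries is the standard device for Lipschitz lower bounds; see \cite{BCG}.

\subsection{The test problems}

\begin{lemma}\label{le:v}
After a renumbering of the objectives, there are a vector $v$ with $\gamma(v)=0$, a neighborhood $U$ of $v$ and a constant $c_0>0$ such that
\[
y_m\le-1\quad\text{and}\quad\gamma(y+te^m)\ge\gamma(y)+c_0t\qquad\text{for } y\in U,\ 0\le t\le1.
\]
\end{lemma}
\begin{proof}
Some $y^0\in\cC$ has a negative coordinate, say $y^0_m<0$. After adding a small multiple of $e$ we also have $\gamma(y^0)>0$. Since $\gamma(-e^m)<0$, there is $s>0$ with $\gamma(y^0-se^m)=0$. The vector $v=y^0/s-e^m$ satisfies $\gamma(v)=0$, $v_m<-1$ and $\gamma(v+e^m)>0$. For $y$ near $v$ the difference $\gamma(y+e^m)-\gamma(y)$ is at least some $c_0>0$, and concavity gives the claim.
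\end{proof}

Fix $\lambda^0\in\operatorname{int}\cC^*$ with $e^T\lambda^0=1$. Since $v\in\cC\setminus\{0\}$, we have $v^T\lambda^0>0$. The vector $w:=e-v/(v^T\lambda^0)$ has $w_m>0$ and $w^T\lambda^0=0$, so $w$ and $e$ are linearly independent. Choose $\xi$ with $e^T\xi=0$ and $w^T\xi=-2$. Then choose $s_0\in(0,1/2]$ such that
\[
\lambda^s:=\lambda^0+s\xi\in\operatorname{int}\cC^*\qquad\text{for }|s|\le s_0 .
\]
Finally, fix $b\in\R^m$ with $e\leqq b$ and $e\leqq b+v$.

Take $m+2$ disjoint closed balls $W_j$, $j\in\{1,\dots,m,P,Q\}$, in the interior of $\Omega$, with centers $x^j$. On $W_j$ we use the coordinate $u$, a positive multiple of $x-x^j$ chosen so that $W_j=\{\|u\|\le2\}$. We call $\{\|u\|\le1\}$ the \emph{core} of $W_j$. Let $\chi(u)\in[0,1]$ be smooth, equal to $1$ on the core, and supported in $\{\|u\|<2\}$. Let $\Psi:\R^n\to\R^m$ be a smooth map, to be specified in Section~\ref{se:count}. For a small $\kappa>0$ define
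\begin{align*}
\Phi^j(u)&=e^j\quad(1\le j<m), & \Phi^m(u)&=e^m+\kappa^3\Psi(u),\\
\Phi^P(u)&=\kappa b, & \Phi^Q(u)&=\kappa(b+v)+\kappa^2\bigl(u_1w+\|u\|^2e\bigr).
\end{align*}
Let $F^0=\chi\Phi^j+2(1-\chi)e$ on $W_j$, and $F^0=2e$ outside the balls. Note that $\Phi^j\leqq F^0$ on $W_j$. The test problems are the elements of
\[
\cO:=\{F\text{ smooth}:\|F-F^0\|_{C^2(\Omega)}<\kappa^4\}.
\]
All statements below hold for sufficiently small $\kappa$. The symbols $O(\kappa^a)$ and $o(1)$ refer to $\kappa\to0$ and are uniform in $F\in\cO$, whereas the constants $K$ may depend on $\kappa$.

\begin{lemma}\label{le:front}
Let $F\in\cO$.
\begin{itemize}
\item[(a)] If $x\in W_j$ and $F(x^j)<F(x)$ fails, then $F(x)=\Phi^j(0)+O(\kappa^2)$. Every Pareto optimal point is of this kind.
\item[(b)] Each of $W_1,\dots,W_m$ contains a Pareto optimal point, $\nad(F)=e+O(\kappa^2)$ and $z^*(F)=O(\kappa^2)$. In particular, $F$ is normalizable.
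\end{itemize}
\end{lemma}
\begin{proof}
On $W_j$ we have $F(x)-F(x^j)=(1-\chi)(2e-\Phi^j(0))+O(\kappa^2)$, and the entries of $2e-\Phi^j(0)$ lie in $[1/2,3]$. If one entry of the left side is nonpositive, then $1-\chi=O(\kappa^2)$. Points outside the balls are dominated by every center. This proves (a).

By (a), the image of a Pareto optimal point is within $O(\kappa^2)$ of one of $e^1,\dots,e^m$, $\kappa b$, $\kappa(b+v)$. For $i\le m$, some such image is $\leqq F(x^i)=e^i+O(\kappa^2)$. As $m\ge2$, only $e^i$ is compatible with this inequality. This gives (b).
\end{proof}

\subsection{The effect of one dent}

\begin{lemma}\label{le:dent}
Let $F\in\cO$ and $z=\nad_m(F)$. There is $K_0\ge3$ such that, for every $A\ge1$ and all sufficiently small $\varepsilon$, the following holds with $\eta=K_0\varepsilon$. Let $E$ be a closed ball in the core of $W_m$ on which $z+\eta\le f_m\le z+A\eta$. Let $G=F-\beta e^1$, where $\beta$ is smooth, vanishes outside $E$ and satisfies $0\le\beta\le A\eta^2$. If $E$ contains a Pareto optimal point of $G$, then $G$ is normalizable, $\nad_m(G)\ge z+\eta$, and no set is an $\varepsilon$-solution set for both $F$ and $G$.
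\end{lemma}
\begin{proof}
\emph{Step 1: the ranges of $G$.} Since $G\leqq F$, with equality outside $E$, a Pareto optimal point of $G$ outside $E$ is Pareto optimal for $F$. Hence $z+\eta\le\nad_m(G)\le z+A\eta$. For $i<m$ we have $f_i<1/2$ on $E$, so also $\nad_i(G)\le\nad_i(F)$. Conversely, a Pareto optimal point of $F$ with $f_i>1/2$ has $f_m<1/2$ by Lemma~\ref{le:front}. No point of $E$ can dominate it, so it is Pareto optimal for $G$. Thus $\nad_i(G)=\nad_i(F)$ for $i<m$. The ideal point changes only in its first coordinate, by at most $A\eta^2$. Therefore $G$ is normalizable and
\begin{equation}\label{eq:ranges}
|d_i(G)-d_i(F)|\le A\eta^2\quad(i<m),\qquad \eta\le d_m(G)-d_m(F)\le A\eta .
\end{equation}

\emph{Step 2: a point of $W_Q$ that is almost dominated.} Write $D=D_F$, which is the identity up to $O(\kappa^2)$. For $|s|\le s_0$ consider the function
\[
\kappa^{-2}(\lambda^s)^TD^{-1}\bigl(F-\kappa(b+v)\bigr)\quad\text{on }W_Q .
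\]
On the core it differs from $\|u\|^2-2su_1$ by $O(\kappa^2)$ in the $C^2$ norm. On all of $W_Q$ it is at least $\|u\|^2-2su_1-O(\kappa^2)$. So its minimizers are within $O(\kappa)$ of $u=(s,0,\dots,0)^T$. Since it is strictly convex on the core, the minimizer $x(s)$ is unique, and hence continuous in $s$. Define
\[
\Pi(s):=\max_{y\in W_P}\gamma\bigl(D^{-1}(F(x(s))-F(y))\bigr).
\]
On $W_P$ we have $F(x^P)-2\kappa^4e\leqq F(y)$. Moreover
\begin{align*}
D^{-1}\bigl(F(x(s))-F(x^P)\bigr)&=\kappa v+\kappa^2(sw+s^2e)+O(\kappa^3)\\
&=\Bigl(\kappa-\frac{\kappa^2s}{v^T\lambda^0}\Bigr)v+\kappa^2(s+s^2)e+O(\kappa^3).
\end{align*}
As $\gamma(v)=0$, this gives $\Pi(s)=\kappa^2(s+s^2)+O(\kappa^3)$, so $\Pi(-s_0)<0<\Pi(s_0)$. For small $\varepsilon$ we can therefore fix $s$ with $\Pi(s)=-2\varepsilon$. Put $x=x(s)$, and let $y\in W_P$ attain the maximum in $\Pi(s)$. Then $F(x^P)<F(y)$ fails, so $F(y)=\kappa b+O(\kappa^2)$ by Lemma~\ref{le:front}. Consequently
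\begin{equation}\label{eq:Y}
Y:=D^{-1}(F(x)-F(y))\in\kappa U,\qquad\gamma(Y)=-2\varepsilon .
\end{equation}

\emph{Step 3: a solution set for $F$ has an image close to $F(x)$.} Let $S$ be an $\varepsilon$-solution set for $F$. By (S2), some $\hat x\in S$ satisfies $\gamma(D^{-1}(F(x)-F(\hat x)))\ge-\varepsilon$. Since $\Pi(s)=-2\varepsilon$, the point $\hat x$ is not in $W_P$. If it were outside $W_P\cup W_Q$, then $e^j-O(\kappa)e\leqq F(\hat x)$ for some $j\le m$, and the same value of $\gamma$ would be at most $\gamma(-e^j)+O(\kappa)<-\varepsilon$. So $\hat x\in W_Q$.

The vector $a=D^{-1}(F(x)-F(\hat x))+\varepsilon e$ belongs to $\cC$, and $(\lambda^s)^Ta\le\varepsilon$ by the minimality of $x(s)$. The weights $\lambda^s$ form a compact subset of $\operatorname{int}\cC^*$, so $\|a\|\le K\varepsilon$. Hence $\|F(\hat x)-F(x)\|\le K\varepsilon$.

\emph{Step 4: $\hat x$ violates (S1) for $G$.} By \eqref{eq:ranges}, the vector $D_G^{-1}(F(x)-F(y))$ is within $KA\eta^2$ of $Y+te^m$, where $t=|Y_m|\,(1-d_m(F)/d_m(G))$. Since $Y_m\le-\kappa$, we have $\kappa\eta/2\le t\le\kappa$ for small $\varepsilon$. The maps $F$ and $G$ agree at $\hat x$ and $y$. So Lemma~\ref{le:v}, \eqref{eq:Y} and Step 3 give
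\[
\Gamma_G(\hat x)\ge\gamma\bigl(D_G^{-1}(F(\hat x)-F(y))\bigr)\ge-2\varepsilon+\tfrac12c_0\kappa\eta-KA\eta^2-K\varepsilon,
\]
with $K$ independent of $K_0$ and $A$. If $K_0$ is large and then $\varepsilon$ is small, the right side is at least $\varepsilon$.
\end{proof}

\subsection{The number of evaluations}\label{se:count}

Put $k=m-1\le n$ and $g=(f_1,\dots,f_k)^T$, and let $\Sigma$ be the unit simplex of $\R^k$. Choose affinely independent points $q^1,\dots,q^k\in\R^n$ of norm at most $1/2$ whose sum is zero. If $k\ge2$, choose them so that no coordinate of $q^1$ vanishes. They span a subspace of dimension $k-1<n$, so some unit vector $\nu$ is orthogonal to all of them. We take
\begin{equation}\label{eq:Psi}
\Psi(u)=\bigl(\|u-q^1\|^2,\dots,\|u-q^k\|^2,\ \nu^Tu-\|u\|^2\bigr)^T .
\end{equation}

\begin{lemma}\label{le:edge}
Let $\Psi$ be given by \eqref{eq:Psi}, and let $F\in\cO$. There are a smooth immersion $\pi$ of $\Sigma$ into the interior of the core of $W_m$ and a weight $\mu^*\in\Sigma$, with all entries greater than $1/(2k)$, such that:
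\begin{itemize}
\item[(a)] for $\mu$ near $\mu^*$, the point $\pi(\mu)$ is the unique minimizer of $\mu^Tg$ on $\Omega$;
\item[(b)] $\nad_m(F)=f_m(\pi(\mu^*))=\max_{\mu\in\Sigma}f_m(\pi(\mu))$;
\item[(c)] at $\pi(\mu^*)$ we have $\nu^T\nabla f_m>0$ and, if $m\ge3$, no partial derivative of $f_1$ vanishes.
\end{itemize}
\end{lemma}
\begin{proof}
Let $q(\mu)=\sum_i\mu_iq^i$. Up to an additive constant, $\kappa^{-3}\mu^Tg$ differs from $\|u-q(\mu)\|^2$ by $O(\kappa)$ in the $C^2$ norm on the core, and it is at least $\|u-q(\mu)\|^2-O(\kappa)$ on $W_m$. Hence it has a unique minimizer $\pi(\mu)$ on $W_m$, located at $u=q(\mu)+o(1)$. Apply the implicit function theorem to $\sum_i\mu_i\nabla f_i=0$. It shows that $\pi$ is smooth and that, in the coordinate $u$, its derivative along $\Sigma$ differs from that of $q$ by $o(1)$. So $\pi$ is an immersion.

Let $\mu^*$ maximize $f_m\circ\pi$. We have $\kappa^{-3}(f_m(\pi(\mu))-1)=-\|q(\mu)\|^2+o(1)$, and $q$ vanishes only at the barycenter of $\Sigma$. Thus $\mu^*$ is within $o(1)$ of the barycenter, and $\pi(\mu^*)$ has coordinate $u=o(1)$. There the gradients of $\kappa^{-3}f_m$ and $\kappa^{-3}f_1$ with respect to $u$ are $\nu+o(1)$ and $-2q^1+o(1)$. This gives (c).

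If all $\mu_i\ge1/(2k)$, then $\mu^Tg\ge\kappa/2$ outside $W_m$, while $\mu^Tg(\pi(\mu))=O(\kappa^3)$. This gives (a), and it shows that $\pi(\mu^*)$ is Pareto optimal.

For (b), recall that Pareto optimal points with $f_m>1/2$ lie in $W_m$. So it suffices to find, for each $x\in W_m$, a weight $\mu$ with $g(\pi(\mu))\leqq g(x)$. If $x$ has coordinate $u$ with $\|u\|>1$, then $u'=u/(2\|u\|)$ satisfies $\|u-q^i\|^2-\|u'-q^i\|^2\ge1/4$ for all $i$. Hence $g$ is smaller at $u'$ than at $x$, and we may assume that $x$ is in the core. The functions $f_1,\dots,f_k$ are convex there. By the minimax theorem, a minimizer of $\max_{i\le k}(f_i-f_i(x))$ on the core also minimizes some $\mu^Tg$ on the core. It therefore equals $\pi(\mu)$, and the minimal value is at most $0$.
\end{proof}

We can now state the main result. The exponent $p$ is defined in \eqref{eq:p}.

\begin{theorem}\label{th:lower}
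Let $2\le m\le n+1$, and let $\cC\supsetneq\R^m_+$ be a pointed closed convex cone. There is a nonempty set $\cO$ of normalizable maps, open among the smooth maps for the $C^2$ norm, with the following property. For every $F\in\cO$ and $L>\Lip(F)$ there are $c,\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$, every reliable algorithm that uses point queries has cost at least $c\,\varepsilon^{-p}$ on $F$. If $m\ge3$, this remains true when range queries are also allowed. The same bounds hold if the task is to return the nadir point with error at most $\varepsilon$ in each coordinate.
\end{theorem}
\begin{proof}
Take $\cO$ as above, with $\Psi$ from \eqref{eq:Psi}. Let $z=\nad_m(F)$ and $\eta=K_0\varepsilon$. Since $\pi$ is an immersion, there are at least $\eta^{-(k-1)/2}/K$ weights $\mu^l\in\Sigma$ within distance $\sqrt\eta$ of $\mu^*$ whose images $\pi(\mu^l)$ are more than $2\eta$ apart. For $k=1$ we take the single weight $\mu^*$. The smooth function $f_m\circ\pi$ has its maximum $z$ at the relative interior point $\mu^*$, so
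\[
z-K\eta\le f_m(\pi(\mu^l))\le z .
\]
Let $T_l$ be the closed ball of radius $\eta$ around $\pi(\mu^l)+K_1\eta\nu$. These balls are disjoint. By Lemma~\ref{le:edge}(c), a large constant $K_1$ ensures that
\[
z+\eta\le f_m\le z+K\eta\quad\text{on }T_l .
\]
By Lemma~\ref{le:edge}(a), the gradient of $(\mu^l)^Tg$ vanishes at $\pi(\mu^l)$. Hence, for some $K_2>0$,
\begin{equation}\label{eq:flat}
(\mu^l)^Tg\le\min_\Omega\,(\mu^l)^Tg+K_2\eta^2\quad\text{on }T_l .
\end{equation}

Put $\tau=4kK_2\eta^2$. For a large constant $K_3$, every closed ball $E$ of radius $K_3\tau$ carries a smooth function $\beta_E$ with values in $[0,\tau]$ that is supported in the interior of $E$, equals $\tau$ at the center, and has Lipschitz constant at most $L-\Lip(F)$. Each $T_l$ contains at least $\eta^{-n}/K$ disjoint balls $E$ of this radius. Altogether we obtain
\[
M\ge\eta^{-n-(k-1)/2}/K=\eta^{-p}/K
\]
disjoint balls, and smooth maps $G_E=F-\beta_Ee^1$ with $\Lip(G_E)\le L$.

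Let $E\subseteq T_l$. Since $\mu^l_1\tau\ge2K_2\eta^2$, \eqref{eq:flat} shows that all minimizers of $(\mu^l)^Tg-\mu_1^l\beta_E$ lie in $E$. This function is a nonnegative combination of the components of $G_E$, so one of its minimizers is Pareto optimal for $G_E$. By Lemma~\ref{le:dent}, no answer is correct for both $F$ and $G_E$. As $\eta>2\varepsilon$, this also applies to estimates of the nadir point.

Say that a query \emph{detects} $E$ if its answers for $F$ and $G_E$ differ. A point query detects at most one ball. Now let $m\ge3$, and suppose that the range query for a box $B$ detects $E$. Then some $x\in B\cap E$ satisfies
\[
f_1(x)\le\min_Bf_1+\tau\qquad\text{or}\qquad f_1(x)=\max_Bf_1 .
\]
By Lemma~\ref{le:edge}(c) there is a constant $K_4$ such that, along each coordinate axis, a step of length $K_4\tau$ from $x$ raises $f_1$ in one direction and lowers it by more than $\tau$ in the other. The two steps cannot both stay in $B$. Hence $x$ is within $\sqrt nK_4\tau$ of a vertex of $B$. The balls $E$ are disjoint and have radius $K_3\tau$, so every query detects at most a constant number $K_5$ of them.

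Finally, run a reliable algorithm on $F$. We may assume that it stops almost surely. If no query detects $E$, then the run on $G_E$ with the same random choices gives the same answer, and this answer is wrong for $F$ or for $G_E$. This event has probability at most $1/4+1/4$. So the expected number of detected balls is at least $M/2$, and the cost is at least $M/(2K_5)$.
\end{proof}

CBB evaluates the midpoint of each subbox and runs an evolutionary algorithm of fixed size in some of the subboxes. The next corollary applies to it, with any rule for estimating the nadir point.

\begin{corollary}\label{co:mesh}
Let $F$ and $L$ be as in Theorem~\ref{th:lower}. Suppose that a reliable algorithm generates subboxes from $\Omega$ by bisecting longest sides, and that its only queries are a bounded number of point queries for each subbox, located in that subbox. If it stops on $F$ without generating a subbox of diameter less than $\delta$, then $\delta\le K\varepsilon^2$ for small $\varepsilon$.
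\end{corollary}
\begin{proof}
Apply the last paragraph of the preceding proof to the balls $E$ in a single $T_l$. The expected number of queries in $T_l$ is at least $\varepsilon^{-n}/K$. On the other hand, at most $K(1+\varepsilon/\omega)^n$ subboxes of a given diameter $\omega$ meet $T_l$. If $\delta\ge\varepsilon^2$, summing over the diameters gives $\varepsilon^{-n}\le K\bigl((\varepsilon/\delta)^n+\log(1/\varepsilon)\bigr)$, and the claim follows.
\end{proof}

For degenerate problems the cost need not even be finite. An upper bound must therefore exclude some smooth problems.

\begin{proposition}\label{pr:inf}
For $m$, $n$ and $\cC$ as in Theorem~\ref{th:lower}, there is a smooth normalizable $F$ such that, for $L>\Lip(F)$ and small $\varepsilon$, every reliable algorithm that uses point queries has infinite cost on $F$.
\end{proposition}
\begin{proof}
Take $\Psi(u)=\|u\|^2e^m$ and $F=F^0$. Then $F(x^m)=e^m\leqq F$ on $W_m$, so $\nad_m(F)=1$. Also $f_1\ge0$, with equality on the core of $W_m$. For small $\eta$, the part of this core where $1+\eta\le f_m\le1+2\eta$ contains arbitrarily many disjoint balls $E$. Any nonzero dent in $f_1$ supported in $E$, however shallow, creates a Pareto optimal point in $E$. So Lemma~\ref{le:dent} applies, and the last paragraph of the proof of Theorem~\ref{th:lower} holds with $M$ arbitrarily large.
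\end{proof}

\section{A matching branch and bound algorithm}

In this section $\cC=\R^m_+$ is allowed, $\Lip(F)\le L$, and only function values are used. Subboxes of diameter $\varepsilon^2$ are affordable only close to where a nadir value is attained. The algorithm locates these places by refining an enclosure of the nadir point in stages.

\subsection{Discarding test}

For a cube $B$, let $c(B)$ be its midpoint and $\rho(B)=\frac L2\diam B$. On $B$, each objective differs from its value at $c(B)$ by at most $\rho(B)$. Algorithm~\ref{al:refine} is the usual breadth-first method with Lipschitz bounds, except that its tolerance $\phi$ may vary from point to point. The components of its input $g$ are objectives or negatives of objectives. The function $\phi$ is bounded below by a positive number, so the algorithm terminates.

\begin{algorithm}[ht]
\caption{\texttt{Refine}$(g,\phi)$}\label{al:refine}
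$\mathcal A\leftarrow\{\Omega\}$, $\cB\leftarrow\emptyset$, $\cX\leftarrow\emptyset$\;
\While{$\mathcal A\ne\emptyset$}{
Evaluate $F$ at the midpoints of all cubes in $\mathcal A$ and add these points to $\cX$\;
Discard from $\mathcal A$ every $B$ such that $g(x)<g(c(B))-\rho(B)e$ for some $x\in\cX$\;
Move every $B\in\mathcal A$ with $\rho(B)\le\phi(c(B))$ to $\cB$\;
Split every cube left in $\mathcal A$ into $2^n$ equal cubes, which form the new $\mathcal A$\;}
\Return $(\cB,\cX)$
\end{algorithm}

For a continuous vector function $g$ on $\Omega$ we put
\[
\Delta_g(x,y)=\min_i\bigl(g_i(x)-g_i(y)\bigr),\qquad \Delta_g(x)=\max_{y\in\Omega}\Delta_g(x,y),\qquad \cW(g)=\{x:\Delta_g(x)=0\}.
\]
Thus $\cW(g)$ is the compact set of weakly Pareto optimal points of $g$.

\begin{lemma}\label{le:refine}
The cubes in the output $\cB$ of Algorithm~\ref{al:refine} cover $\cW(g)$. Let $\theta\ge0$ be a function on $\Omega$ such that $\rho(B)\le\theta(y)$ whenever $y\in B\in\cB$. Then:
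\begin{itemize}
\item[(a)] for every $y\in\Omega$ there is $x'\in\cX$ with $g(x')\leqq g(y)+\theta(y)e$;
\item[(b)] if $B$ is split or moved to $\cB$, then $\Delta_g(x,y)\le3\rho(B)+\theta(y)$ for all $x\in B$ and $y\in\Omega$.
\end{itemize}
\end{lemma}
\begin{proof}
For each point $y$ of a discarded cube, some $x'\in\cX$ has $g(x')<g(y)$. This gives the first claim and, together with the Lipschitz bound on the cubes of $\cB$, also (a).

When $B$ is tested, a given $y$ lies in a cube of the same size as $B$, in a cube already in $\cB$, or in a cube already discarded. In each case some $x'$ in the current set $\cX$ has $g(x')\leqq g(y)+(\rho(B)+\theta(y))e$. Since $B$ passes the test, $g_i(c(B))\le g_i(x')+\rho(B)$ for some $i$. This gives (b).
\end{proof}

\subsection{Enclosing a nadir value}

Single out one objective $f$, and let $g$ consist of the other $k=m-1$. We write $F=(g,f)$ and denote the nadir value of $f$ by $z$. As in \cite{ET}, we compare $z$ with the values of $f$ on the optimal set of $g$. To control the points that are barely dominated, we mix a multiple of $f$ into $g$, in the spirit of \cite{IKK}. Put
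\[
Z(g,f)=\max_{\cW(g)}f,\qquad g^t=g-tfe,\qquad\zeta(t)=Z(g^t,f)\quad(t\in\R).
\]

\begin{lemma}\label{le:shear}
The function $\zeta$ is bounded and nondecreasing. For $t>0$ we have $\zeta(-t)\le z\le\zeta(0)$. Moreover, for $t>0$ and $x\in\Omega$ there is $y\in\Omega$ with
\begin{equation}\label{eq:shear}
f(y)\le\zeta(t),\qquad\Delta_g(x,y)\ge t\,(f(x)-f(y)).
\end{equation}
\end{lemma}
\begin{proof}
Given $x$, choose $y\in\cW(g^t)$ with $g^t(y)\leqq g^t(x)$. Then $\Delta_{g^s}(x,y)\ge(t-s)(f(x)-f(y))$ for $s<t$. The case $s=0$ is \eqref{eq:shear}. For $x\in\cW(g^s)$ we get $f(x)\le f(y)$, so $\zeta(s)\le\zeta(t)$.

If $x$ is Pareto optimal for $F$ and $y\in\cW(g)$ has $g(y)\leqq g(x)$, then $f(x)\le f(y)$. Hence $z\le\zeta(0)$. If $x\in\cW(g^{-t})$ and $y$ is Pareto optimal with $F(y)\leqq F(x)$, then $f(y)=f(x)$, since otherwise $g^{-t}(y)<g^{-t}(x)$. Hence $\zeta(-t)\le z$.
\end{proof}

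\noindent\textbf{Update of an interval $I$ at scale $r\in(0,1/2]$.} \emph{Compute $(\cB,\cX)=\texttt{Refine}(g,\phi)$ with
\[
\phi(x)=r\bigl(r+\dist(f(x),I)\bigr).
\]
Replace $I$ by $[\underline z,\overline z]$, where}
\begin{align*}
\overline z&=\max_{B\in\cB}\ \bigl(f(c(B))+\rho(B)\bigr),\\
\underline z&=\max_{x'\in\cX}\ \min\bigl\{f(c(B))-\rho(B):\ B\in\cB,\ g(c(B))-\rho(B)e\leqq g(x')\bigr\}.
\end{align*}

\begin{lemma}\label{le:valid}
The updated interval contains $z$.
\end{lemma}
\begin{proof}
Since $\cB$ covers $\cW(g)$, we have $\overline z\ge\zeta(0)\ge z$. Given $x'\in\cX$, minimize $(e^Tg,f)$ lexicographically over $\{y:g(y)\leqq g(x')\}$. A minimizer $y$ is Pareto optimal both for $g$ and for $F$. It therefore lies in some $B\in\cB$. This cube satisfies $g(c(B))-\rho(B)e\leqq g(x')$ and $f(c(B))-\rho(B)\le f(y)\le z$. Hence $\underline z\le z$.
\end{proof}

\subsection{The complete algorithm}

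Algorithm~\ref{al:main} encloses the ranges $d_i(F)$ and applies the cone only when these enclosures are narrow enough.

\begin{algorithm}[ht]
\caption{Branch and bound with certified normalization}\label{al:main}
$I_i\leftarrow[f_i(c(\Omega))-\rho(\Omega),\,f_i(c(\Omega))+\rho(\Omega)]$ for $i=1,\dots,m$, and $r\leftarrow1$\;
\Repeat{$\underline d_i>0$ and $r/\underline d_i+L\sqrt n\,(1/\underline d_i-1/\overline d_i)\le\varepsilon/8$ for all $i$}{
$r\leftarrow r/2$\;
For each $i$, update $I_i$ at scale $r$, with $f=f_i$\;
$(\cB,\cX)\leftarrow\texttt{Refine}(F,r)$\;
$\underline d_i\leftarrow\min I_i-\min_\cX f_i$ and $\overline d_i\leftarrow\max I_i-\min_\cX f_i+r$ for each $i$\;}
$\overline D\leftarrow\diag(\overline d_1,\dots,\overline d_m)$\;
$\hat\Gamma(B)\leftarrow\max_{x'\in\cX}\gamma\bigl(\overline D^{-1}(F(c(B))-F(x'))\bigr)$ for each $B\in\cB$\;
\Return the union of the cubes $B\in\cB$ with $\hat\Gamma(B)\le\varepsilon/2$
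\end{algorithm}

\begin{theorem}\label{th:correct}
Let $F$ be normalizable with $\Lip(F)\le L$. If Algorithm~\ref{al:main} stops, its output contains all efficient solutions of \eqref{NP} and consists of $\varepsilon e$-efficient solutions. In particular, the algorithm is reliable.
\end{theorem}
\begin{proof}
By Lemma~\ref{le:refine}(a) with $\theta=r$, we have $z_i^*\le\min_\cX f_i\le z_i^*+r$. With Lemma~\ref{le:valid}, this gives $\underline d_i\le d_i(F)\le\overline d_i$.

Let $x\in B\in\cB$. We pass from $\Gamma_F(x)$ to $\hat\Gamma(B)$ by replacing $x$ by $c(B)$, then $\Omega$ by $\cX$, and then $D_F$ by $\overline D$. The first two steps change the value by at most $\max_i r/\underline d_i$ each, by the Lipschitz bound and Lemma~\ref{le:refine}(a). The third changes it by at most $\max_iL\sqrt n(1/\underline d_i-1/\overline d_i)$. Hence $|\Gamma_F(x)-\hat\Gamma(B)|\le3\varepsilon/8$.

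Every returned point thus has $\Gamma_F\le7\varepsilon/8$. An efficient solution lies in $\cW(F)$, hence in a cube of $\cB$, and it has $\Gamma_F=0$. So that cube is returned.
\end{proof}

\subsection{Generic problems}

Let $V$ be a finite-dimensional vector space of smooth functions on $\Omega$ that contains $x_1,\dots,x_n$. ``Almost every'' refers to Lebesgue measure on the powers of $V$.

The first lemma bounds the volume of the set of points that are nearly optimal locally. It follows the transversality approach to Pareto critical sets that goes back to Smale \cite{Sm}. For $A,\sigma>0$ put
\[
\mathcal L_A(g,\sigma)=\{x\in\Omega:\Delta_g(x,y)\le A\sigma^2\text{ for all }y\in\Omega\text{ with }\|y-x\|\le\sigma\}.
\]

\begin{lemma}\label{le:tube}
Let $1\le j\le n+1$. For almost every $g\in V^j$ and every $A$ there is $K$ such that, for all $\sigma,R>0$, the part of $\mathcal L_A(g,\sigma)$ in any ball of radius $R$ has volume at most $K\sigma^{n-j+1}R^{j-1}$.
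\end{lemma}
\begin{proof}
The bound is trivial unless $\sigma\le R$ and $\sigma$ is small, which we assume. For a face $\Omega'$ of $\Omega$ of dimension $l\le n$, let $J$ be the $j\times l$ matrix of the derivatives of $g$ parallel to $\Omega'$. Adding a linear map to $g$ adds an arbitrary constant matrix to $J$. By the transversality theorem and Fubini's theorem, for almost every $g$ and every face, the restriction of $J$ to the face is transversal to each manifold of matrices of fixed rank.

Let $x\in\mathcal L_A(g,\sigma)$. Round each coordinate of $x$ that is within $\sigma$ of $0$ or $1$ to that value. This gives a point $x'$ of the face $\Omega'$ whose free coordinates are the unrounded ones. For every $a$ parallel to $\Omega'$ with $\|a\|\le1$, the point $x-\sigma a$ lies in $\Omega$, and Taylor's formula gives $\min_i\nabla g_i(x)^Ta\le K\sigma$. By the minimax theorem, some convex combination of the rows of $J(x)$ has norm at most $K\sigma$. Hence
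\begin{equation}\label{eq:rank}
\|\mu^TJ(x')\|\le K\sigma\quad\text{for some unit vector }\mu .
\end{equation}
The rounded coordinates contribute a factor $\sigma^{n-l}$ to the volume. So it suffices to show that the points of $\Omega'$ that satisfy \eqref{eq:rank} and lie in a ball of radius $R$ have $l$-dimensional volume at most $KR^l(\sigma/R)^{l-j+1}$. This is clear for $l<j$.

Let $l\ge j$. By compactness we may work in a small neighborhood of a point $x^0\in\Omega'$. If $J(x^0)$ has rank $j$, then \eqref{eq:rank} fails there for small $\sigma$. Suppose that it has rank $i<j$. Let $S$ be the Schur complement in $J$ of an $i\times i$ block that is invertible at $x^0$. It has size $(j-i)\times(l-i)$, and transversality means that $S$ is a submersion at $x^0$. Its entries are therefore part of a smooth system of local coordinates.

Near $x^0$, the matrix $J$ is obtained from the block diagonal matrix with blocks the identity and $S$ by multiplication with smooth invertible matrices. Thus \eqref{eq:rank} implies that some row of $S$ is within $K\sigma$ of the span of the other $j-i-1$ rows. This span has codimension at least $l-j+1$ in $\R^{l-i}$. In the local coordinates, the ball lies in a cube of side $KR$. Integrating first over the row in question gives the required bound.
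\end{proof}

The second lemma concerns the behavior near a nadir value. It uses the differentiability of a monotone function almost everywhere, as in the monotonicity trick of Struwe \cite{St}. It also uses the known link between Alexandrov's theorem and quadratic growth under generic linear perturbations \cite{DL}.

\begin{lemma}\label{le:generic}
For almost every $F=(g,f)\in V^m$ there is $K$ such that:
\begin{itemize}
\item[(a)] $|\zeta(t)-z|\le K|t|$ for all $t\in\R$;
\item[(b)] with $h=f-z$, for every $s>0$ the set
\[
\mathcal N(s)=\bigl\{x\in\Omega:\ |h(x)|\le s,\ \ \Delta_g(x,y)\le s(s+|h(y)|)\text{ for all }y\in\Omega\bigr\}
\]
has diameter at most $K\sqrt s$.
\end{itemize}
\end{lemma}
\begin{proof}
The maps $\Theta_t(g,f)=(g^t,f)$ form a one-parameter group of linear automorphisms of $V^m$. By Fubini's theorem, a Borel set $\mathcal G\subseteq V^m$ has full measure if and only if, for almost every $F$, we have $\Theta_tF\in\mathcal G$ for almost every $t$. Put
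\[
\mathcal T(g,f,s)=\{x:\Delta_g(x)\le s^2,\ f(x)\ge Z(g,f)-s\}.
\]
For $N\in\mathbb N$, let $\mathcal G_N$ be the set of $(g,f)$ with $|\zeta(t)-\zeta(0)|\le N|t|$ for all $t$. Let $\mathcal H_N$ be the set of $(g,f)$ with $\diam\mathcal T(g,f,s)\le N\sqrt s$ for all $s>0$. These sets are Borel. Indeed, $Z$ is upper semicontinuous, so is the diameter of $\{\Delta_g\le s^2,\ f\ge\alpha\}$ as a function of $(g,f,\alpha)$, and by monotonicity it is enough to test rational $t$ and $s$.

\emph{Step 1.} For every $F$, the bounded monotone function $\zeta$ is differentiable at almost every $t$. At such $t$ we have $\Theta_tF\in\bigcup_N\mathcal G_N$. So this union has full measure. On it, $z=\zeta(0)$ by Lemma~\ref{le:shear}, which proves (a). Also, \eqref{eq:shear} with $t=s$ gives
\begin{equation}\label{eq:top}
(g,f)\in\mathcal G_N,\quad\Delta_g(x)\le s^2\quad\Longrightarrow\quad f(x)\le Z(g,f)+(N+1)s .
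\end{equation}

\emph{Step 2.} We show that $\bigcup_N\mathcal H_N$ has full measure. For $a\in\R^n$ let $f_a(x)=f(x)+a^Tx$. The function $H(a)=Z(g,f_a)$ is finite and convex. For almost every $(g,f)$, almost every $a$ has the following two properties. It is a density point of $\{a':(g,f_{a'})\in\mathcal G_N\}$ for some $N$. And, with $x^*=\nabla H(a)$,
\[
H(a+b)\le H(a)+b^Tx^*+K\|b\|^2\quad\text{for small }b\in\R^n.
\]
Fix such $g$, $f$ and $a$. Let $s$ be small, and let $x\in\mathcal T(g,f_a,s)$ with $x\ne x^*$. By density there is $b$ within $\sqrt s/2$ of $\sqrt s\,(x-x^*)/\|x-x^*\|$ such that $(g,f_{a+b})\in\mathcal G_N$. By \eqref{eq:top},
\[
H(a)-s+b^Tx\le f_{a+b}(x)\le H(a+b)+(N+1)s\le H(a)+b^Tx^*+Ks .
\]
Hence $\frac12\sqrt s\,\|x-x^*\|\le b^T(x-x^*)\le Ks$. So $\diam\mathcal T(g,f_a,s)\le K\sqrt s$ for small $s$, and then for all $s$ because $\Omega$ is bounded. Fubini's theorem completes this step.

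\emph{Step 3.} Apply the density theorem along the orbits of $\Theta_t$. By Step 2 and the criterion at the start of the proof, for almost every $F$ there is $N$ such that $0$ is a density point of $\{t:\Theta_tF\in\mathcal H_N\}$. Fix such an $F$ that also satisfies (a). For every small $s$ there is $t\in[s,2s]$ with $(g^t,f)\in\mathcal H_N$.

Let $x\in\mathcal N(s)$, and let $y$ maximize $\Delta_{g^t}(x,\cdot)$. Then $y\in\cW(g^t)$, so $h(y)\le Kt$ by (a). Therefore
\[
\Delta_{g^t}(x)=\Delta_g(x,y)-th(x)+th(y)\le3s^2+s|h(y)|+th(y)\le Ks^2,
\]
because $s|h(y)|+th(y)\le0$ when $h(y)\le0$. Also $f(x)\ge z-s\ge\zeta(t)-Ks$. Thus $\mathcal N(s)\subseteq\mathcal T(g^t,f,Ks)$. This proves (b) for small $s$, and hence for all $s$.
\end{proof}

\subsection{Convergence results}

\begin{lemma}\label{le:cost}
Let $F=(g,f)$ satisfy the conclusions of Lemma~\ref{le:generic}, and let $g$ satisfy that of Lemma~\ref{le:tube}. Let $z\in I$ and $0<r\le1/2$.
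\begin{itemize}
\item[(a)] The update of $I$ at scale $r$ has length at most $Kr$, where $K$ does not depend on $I$.
\item[(b)] If $I$ has length at most $Ar$, the update uses at most $Kr^{-p}$ evaluations, where $K$ may depend on $A$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $h=f-z$ and $\psi=r(r+|h|)$. Since $z\in I$, we have $\phi\le\psi$. For $y\in B\in\cB$ it follows that $\rho(B)\le\psi(c(B))\le\psi(y)+r\rho(B)$. So Lemma~\ref{le:refine} holds with $\theta=2\psi$.

(a) Let $B\in\cB$ and $x=c(B)$. Take $y$ from \eqref{eq:shear} with $t=8r$, so that $h(y)\le Kr$. By Lemma~\ref{le:refine}(b), $8r(h(x)-h(y))\le3\psi(x)+2\psi(y)$. Dividing by $r$, we get
\[
8h(x)-3|h(x)|\le5r+8h(y)+2|h(y)|\le Kr .
\]
Hence $h(x)\le Kr$, and $h(x)+\rho(B)\le h(x)+r|h(x)|+r^2\le Kr$. This shows $\overline z\le z+Kr$.

For the other end, take $x\in\cW(g^{-8r})$ with $f(x)=\zeta(-8r)$, so that $|h(x)|\le Kr$. By Lemma~\ref{le:refine}(a), some $x'\in\cX$ has $g(x')\leqq g(x)+2\psi(x)e$. Let $B\in\cB$ satisfy $g(c(B))-\rho(B)e\leqq g(x')$, and put $y=c(B)$. Then $g(y)\leqq g(x)+(2\psi(x)+\psi(y))e$. Since $g^{-8r}(y)<g^{-8r}(x)$ fails, we have $8r(h(x)-h(y))\le2\psi(x)+\psi(y)$. Hence
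\[
8h(y)+|h(y)|\ge8h(x)-2|h(x)|-3r\ge-Kr .
\]
So $h(y)\ge-Kr$, and $h(y)-\rho(B)\ge h(y)-r|h(y)|-r^2\ge-Kr$. This shows $\underline z\ge z-Kr$.

(b) The number of evaluations is one plus $2^n$ times the number of split cubes. Let $B$ be split and $\rho=\rho(B)$. Then $\rho>\phi(c(B))$, so $\rho>r^2$ and $|h(c(B))|\le\rho/r+Ar$. With Lemma~\ref{le:refine}(b), this gives
\begin{equation}\label{eq:split}
|h(x)|\le K\rho/r,\qquad\Delta_g(x,y)\le5\rho+2r|h(y)|\qquad(x\in B,\ y\in\Omega).
\end{equation}
Note that $\rho/r>r$ and $(\rho/r)^2>\rho$. So \eqref{eq:split} implies $B\subseteq\mathcal N(K\rho/r)$. By Lemma~\ref{le:generic}(b), all split cubes of this size lie in one ball of radius $K\sqrt{\rho/r}$.

Next, if $\|y-x\|\le\sqrt\rho$, then $r|h(y)|\le r|h(x)|+rL\sqrt\rho\le K\rho$. So \eqref{eq:split} also implies $B\subseteq\mathcal L_K(g,\sqrt\rho)$. By Lemma~\ref{le:tube} with $j=m-1$, the number of split cubes of this size is at most
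\[
K\rho^{-n}\,\rho^{(n-m+2)/2}\,(\rho/r)^{(m-2)/2}=K\rho^{-n/2}\,r^{-(m-2)/2}.
\]
The sizes $\rho>r^2$ form a geometric sequence, so the total is at most $Kr^{-n-(m-2)/2}$.
\end{proof}

\begin{theorem}\label{th:upper}
Let $2\le m\le n+1$, and let $V$ be a finite-dimensional space of smooth functions containing the linear ones. For almost every $F\in V^m$ the following holds, provided that $F$ is normalizable, for every $L\ge\Lip(F)$ and every pointed closed convex cone $\cC\supseteq\R^m_+$. The implied constants may depend on $F$ and $L$, and in (c) on the prescribed units.
\begin{itemize}
\item[(a)] Algorithm~\ref{al:main} stops after $O(\varepsilon^{-p})$ evaluations as $\varepsilon\to0$. The nadir point can be enclosed to accuracy $\varepsilon$ at the same cost.
\item[(b)] If $\cC=\R^m_+$, an $\varepsilon$-solution set can be computed with $O(\varepsilon^{-(n+m-1)/2})$ evaluations.
\item[(c)] The bound in (b) holds for every $\cC$ if the ranges $d_i(F)$ in \eqref{NP} are replaced by prescribed positive numbers, or by $\max_\Omega f_i-\min_\Omega f_i$.
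\end{itemize}
In all cases the algorithm is deterministic, does not know $V$, and never returns a wrong answer on a problem with Lipschitz constants at most $L$.
\end{theorem}
\begin{proof}
For almost every $F$, the conclusions of Lemma~\ref{le:generic} hold for all $m$ choices of $f$. The conclusion of Lemma~\ref{le:tube} holds for $F$, for all choices of $m-1$ objectives, and for each $-f_i$. Fix such an $F$.

By Lemma~\ref{le:refine}(b), a cube with $\rho(B)=\rho$ that is split in $\texttt{Refine}(F,r)$ lies in $\mathcal L_4(F,\sqrt\rho)$. By Lemma~\ref{le:tube} with $j=m$, there are at most $K\rho^{-(n+m-1)/2}$ such cubes. So $\texttt{Refine}(F,r)$ uses $O(r^{-(n+m-1)/2})$ evaluations.

(a) By Lemmas~\ref{le:valid} and \ref{le:cost}(a), the intervals entering and leaving the stage with scale $r$ contain the nadir values and have length at most $Kr$. By Lemma~\ref{le:cost}(b), and since $(n+m-1)/2\le p$, this stage uses $O(r^{-p})$ evaluations. Moreover $\overline d_i-\underline d_i\le Kr$, so the stopping condition holds as soon as $r\le\varepsilon/K$. Summing over the stages gives both claims.

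(b) Run the stages until all $\underline d_i$ are positive. The cost of this does not depend on $\varepsilon$. Then return the union of all cubes of $\texttt{Refine}(F,r)$ for $r=\frac\varepsilon5\min_i\underline d_i$. It contains the Pareto optimal set. By Lemma~\ref{le:refine}(b), its points have $\Delta_F\le4r$, and hence $\Gamma_F\le4\varepsilon/5$.

(c) Omit the updates of the intervals from Algorithm~\ref{al:main}. For prescribed units, let $\underline d_i=\overline d_i$ be the given numbers. In the other case, take for $I_i$ the enclosure of $\max_\Omega f_i$ of length $r$ that $\texttt{Refine}(-f_i,r)$ provides by Lemma~\ref{le:refine}(a). By Lemma~\ref{le:tube} with $j=1$, this costs $O(r^{-n/2})$ evaluations. The proof of Theorem~\ref{th:correct} applies unchanged.
\end{proof}

The upper and lower bounds apply to the same problems.

\begin{corollary}\label{co:sharp}
Let $2\le m\le n+1$, and let $\cC\supsetneq\R^m_+$ be a pointed closed convex cone. For all sufficiently large $d$ there is a nonempty open set of polynomial maps of degree at most $d$ such that the following holds for almost every $F$ in this set and every $L>\Lip(F)$. The least cost on $F$ of a reliable algorithm with point queries is $\Theta(\varepsilon^{-n-(m-2)/2})$ for the cone $\cC$, and $O(\varepsilon^{-(n+m-1)/2})$ for the cone $\R^m_+$.
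\end{corollary}
\begin{proof}
Polynomial maps are dense among the smooth maps on $\Omega$ for the $C^2$ norm. So $\cO$ contains one of some degree $d_0$. For $d\ge d_0$, let $V$ be the space of polynomials of degree at most $d$, and apply Theorems~\ref{th:lower} and \ref{th:upper} on $\cO\cap V^m$.
\end{proof}

Here reliability still refers to all smooth problems with Lipschitz bound $L$. The algorithm is not told that $F$ is a polynomial.

\section{Conclusion}

For generic smooth normalizable problems on a box with $2\le m\le n+1$, the guarantees of cone dominance-based branch and bound can be extended to objectives normalized by the ideal and nadir points. When only a Lipschitz bound is known, the best exponent for doing so is $n+(m-2)/2$. It is the same for polyhedral cones, ice cream cones and all other pointed closed convex cones larger than the orthant. The extra work is spent on fixing the units, which must be known accurately before Pareto optimal solutions can safely be discarded. For $m\ge3$, even exact bounds on the individual objectives do not avoid it. Theorem~\ref{th:upper}(c) shows two ways that do, although both change the preference being modeled.

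The lower bound concerns an open set of nonconvex problems and small $\varepsilon$. It does not say that normalization is expensive on every problem, and it does not contradict the savings observed in \cite{WY}. It also does not cover algorithms that read the formulas of the objectives, know bounds on their second derivatives, or obtain bounds on weighted sums of objectives over subboxes. We have not determined the optimal exponent for such algorithms, for $m>n+1$, or in the presence of inequality constraints.

\end{document}
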